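\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Worst-Case Efficiency of the Best Greedy Network Protection Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The protection of a network against a virus with linearized SIS dynamics is considered. A greedy strategy ranks the $N$ nodes and fully protects the first $k$. Its efficiency is measured against the optimal allocation of the same budget, in which partial protection is allowed at a Lipschitz cost. Zargham and Preciado showed that the degree and PageRank rankings can have arbitrarily small efficiency on weighted, strongly connected digraphs. We show that on connected, unweighted, undirected graphs, with $k/N$ bounded away from one, their worst-case efficiency is $N^{-(2+o(1))(N-k)}$, and that no ranking has a worse exponent. We then find the worst-case efficiency of the \emph{best} ranking, which may depend on the budget, on loopless strongly connected networks with a fixed protected fraction $r$. On weighted digraphs it is zero for $r<1/2$ and large $N$, and at least $1/12$ for $r\ge1/2$. On unweighted digraphs it decays exponentially at an explicit rate for $r<1/3$, and has order $(\ln N)/N$ for $1/3\le r<1/2$. On unweighted, undirected graphs it stays bounded away from zero for every $r>0$.
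\end{abstract}

\section{Introduction}
If a defender ranks the computers in a network and spends the whole budget at the top of the list, how much of the achievable protection can be lost? When the loss is large, is the ranking to blame, or would every ranking have failed?

Many rankings have been proposed. Chung et al. \cite{CHT} used PageRank, Tong et al. \cite{Tong} used an estimate of the drop in the dominant eigenvalue, and Avena et al. \cite{Avena} recently refined the latter method. The benchmark for such heuristics is the optimal allocation with partial protection, which Preciado et al. compute for suitable costs by semidefinite programming \cite{PZ13} and geometric programming \cite{PZ14}.

Zargham and Preciado \cite{ZP} proved that the degree and PageRank rankings may capture an arbitrarily small share of the optimal benefit on a strongly connected digraph. Their network uses edge directions and edges of vanishing weight, and their continuity argument gives no rate. Saha et al. \cite[Theorem~7.1]{Saha} later treated a related edge removal problem on undirected graphs. They showed that four particular heuristics can remove $\Omega(N/T^2)$ times the optimal number of edges to reach a certain spectral threshold $T$. Delmas et al. \cite{DDZ} compared the best, worst and uniform vaccination strategies in families of examples. To our knowledge, neither the true worst-case efficiency of degree and PageRank nor the guarantee available to an arbitrary ranking has been determined.

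We address both questions. Theorem~\ref{thm:deg} strengthens the result of \cite{ZP} to connected, unweighted, undirected graphs and gives the optimal exponent, for all budgets $k\le rN$ with $r<1$ fixed. Theorems~\ref{thm:w}--\ref{thm:d} treat all rankings at once. For loopless, strongly connected networks, Lipschitz costs, fixed $r$, $k=\lfloor rN\rfloor$ and large $N$, the best efficiency that a ranking can guarantee is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Networks & $0<r<1/3$ & $1/3\le r<1/2$ & $1/2\le r<1$\\ \hline
weighted, directed & $0$ & $0$ & $\Theta(1)$\\
unweighted, directed & $e^{-\kappa(r)N+O(\sqrt N)}$ & $\Theta\big((\ln N)/N\big)$ & $\Theta(1)$\\
unweighted, undirected & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\end{center}
Here $\kappa(r)$ is the maximum of $(1-rd)\ln(d-1)$ over integers $d\ge2$. The upper bounds come from networks on which every choice of $k$ nodes fails. The lower bounds are existence statements, and the ranking that attains them may depend on $k$. They all follow from Lemma~\ref{lem:key}, which shows that every ranking can fail only if some small set of nodes carries almost the whole spectral radius.

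\section{The Network Protection Problem}
We use the problem and the notion of efficiency from \cite{ZP}.

\subsection{Preliminaries}
A \emph{network} $G=(V,E,W)$ is a strongly connected digraph on $N\ge2$ nodes without loops. Its weights satisfy $W_{ij}>0$ for $(i,j)\in E$ and $W_{ij}=0$ otherwise. Let $\mathcal W$ be the class of all networks, $\mathcal D\subset\mathcal W$ the class with $W_{ij}\in\{0,1\}$, and $\mathcal U\subset\mathcal D$ the class in which $W$ is also symmetric.

We write $\rho$ for the spectral radius and put $\lambda=\rho(W)$. For nonempty $T\subseteq V$, let $W_T$ be the principal submatrix on $T$, and let $\rho_T=\rho(W_T)$. We use the Perron--Frobenius theorem freely, including the entrywise monotonicity of $\rho$ on nonnegative matrices. In an unweighted network, $\lambda\ge1$ and $\rho_T\le|T|-1$. Moreover, if there is a path with $\ell$ edges from $i$ to $j$, the eigenvalue equations show that the right and left Perron vectors $x$ and $z$ satisfy
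\begin{equation}\label{eq:path}
x_i\ge\lambda^{-\ell}x_j,\qquad z_j\ge\lambda^{-\ell}z_i .
\end{equation}

\subsection{Virus spreading model}
In the mean field SIS model \cite{VM,PZ14}, node $i$ has infection rate $\beta_i$ and recovery rate $\delta$. The linearization at the disease-free state is $\dot p=(\diag(\beta)W-\delta I)p$, with decay rate
\[
\epsilon(\beta)=\delta-\rho(\diag(\beta)W).
\]
Fix $0<\underline\beta<\bar\beta$ and put $\theta=\underline\beta/\bar\beta$. Throughout, the cost $f:[\underline\beta,\bar\beta]\to[0,1]$ is a fixed nonincreasing Lipschitz function with $f(\underline\beta)=1$ and $f(\bar\beta)=0$. This includes the cost used for the experiments in \cite{ZP},
\begin{equation}\label{eq:cost}
f(\beta_i)=\frac{\underline\beta\,(\bar\beta/\beta_i-1)}{\bar\beta-\underline\beta}.
\end{equation}

\begin{problem}\label{prob}
Given an integer budget $1\le k<N$, maximize $\epsilon(\beta)$ over $\beta\in[\underline\beta,\bar\beta]^V$ subject to $\sum_if(\beta_i)\le k$.
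\end{problem}

\subsection{Greedy, Centrality Based Strategies}
For $S\subseteq V$, let $B_S$ be the diagonal matrix with entries $\theta$ on $S$ and $1$ elsewhere. Fully protecting $S$ gives the allocation $\beta_S=\bar\beta B_S\1$. The greedy strategy for a centrality vector $v$ protects a set $S_v$ of $k$ nodes with the largest entries of $v$.

\begin{definition}
Let $\beta^*$ solve Problem~\ref{prob}. The \textbf{efficiency} of a set $S$ of $k$ nodes is
\[
Q(S)=\frac{\epsilon(\beta_S)-\epsilon(\bar\beta\1)}{\epsilon(\beta^*)-\epsilon(\bar\beta\1)}\in[0,1].
\]
\end{definition}

\begin{definition}
The \textbf{best greedy guarantee} on a class $\mathcal G$ of networks is
\[
q_{\mathcal G}(N,k)=\inf_{G\in\mathcal G,\ |V|=N}\ \max_{|S|=k}Q(S).
\]
\end{definition}

An upper bound on $q_{\mathcal G}$ applies to all centrality measures on the same network. It also applies to randomized rules, and to rules that recompute their scores after each selection. Conversely, ranking a maximizing set first attains the guarantee.

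\begin{lemma}\label{lem:basic}
Let $c_f=\bar\beta\operatorname{Lip}(f)$. If $|S|=k$ and $T$ is a nonempty set disjoint from $S$, then
\begin{equation}\label{eq:basic}
\frac{1-\rho(B_SW)/\lambda}{1-\theta}\le Q(S)\le c_f\,\frac Nk\left(1-\frac{\rho_T}{\lambda}\right).
\end{equation}
\end{lemma}
\begin{proof}
The numerator of $Q(S)$ equals $\bar\beta(\lambda-\rho(B_SW))$, which is at most $\bar\beta(\lambda-\rho_T)$. The denominator is at most $\bar\beta(1-\theta)\lambda$. Since $\operatorname{Lip}(f)\ge1/(\bar\beta-\underline\beta)$, the uniform allocation $\beta_i=\bar\beta-k/(N\operatorname{Lip}(f))$ is feasible. Hence the denominator is at least $\lambda k/(N\operatorname{Lip}(f))$.
\end{proof}

We will also compare protection with deletion. Let $J$ be the diagonal indicator matrix of $V\setminus S$. Every nonnegative matrix $A$ satisfies, entrywise,
\begin{equation}\label{eq:soft}
B_S^{1/2}AB_S^{1/2}\le\sqrt\theta\,A+(1-\sqrt\theta)JAJ,
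\end{equation}
and the left side is similar to $B_SA$.

\section{Analytical Results}
On undirected graphs the relevant scale is
\[
\Phi(m)=\max_{d\in\{1,\dots,m\}}d^{\,m-d}=m^{(1-o(1))m}.
\]
The asymptotic form follows by taking $d=\lceil m/\ln m\rceil$. The same tradeoff appears in the work of Cioab\u a and Gregory \cite{CG} and Tait and Tobin \cite{TT} on the Perron vectors of \emph{kites}, which are cliques with a pendant path. Our undirected constructions use the decay along such a path. The next lemma is a variant of Nikiforov's bound for proper subgraphs \cite{Nik}, stated in terms of the size of the subgraph alone.

\begin{lemma}\label{lem:gap}
If $G\in\mathcal U$ and $T\subsetneq V$ has $1\le|T|\le m$, then $1-\rho_T/\lambda\ge m^{-3}\Phi(m)^{-2}$.
\end{lemma}
\begin{proof}
The claim is clear if $\rho_T=0$. It is also clear if $\lambda\ge m$, because $\rho_T\le m-1$. In the remaining case, pass to a component so that $T$ is connected, and let $z$ be the unit Perron vector of $W_T$. Choose an edge $(a,b)$ with $a\in T$ and $b\notin T$. The matrix $\lambda I-W$ is positive semidefinite. Its determinant on the span of $z$ and the coordinate vector $e_b$ is therefore nonnegative, which gives $\lambda(\lambda-\rho_T)\ge z_a^2$.

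Let $v$ maximize $z_v$, and let $d$ be its degree within $T$. Then $z_v\ge m^{-1/2}$ and $d\ge\rho_T$. A shortest path in $T$ from $v$ to $a$ contains at most one neighbor of $v$, so it has at most $m-d$ edges. By \eqref{eq:path}, $z_a\ge d^{-(m-d)}m^{-1/2}$. Thus $1-\rho_T/\lambda\ge z_a^2/\lambda^2\ge m^{-3}\Phi(m)^{-2}$.
\end{proof}

We begin with the two rankings of \cite{ZP}. PageRank has uniform teleportation with probability $\alpha$. Its walk may be the simple random walk or, as in \cite{ZP}, the walk that chooses uniformly among the current node and its neighbors.

\begin{theorem}\label{thm:deg}
Fix $r,\alpha\in(0,1)$. For all large $N$ and all $1\le k\le rN$, there is a graph $G\in\mathcal U$ on $N$ nodes on which, however ties are broken,
\[
Q(S_{DEG}),\ Q(S_{PR})\le N^{-(2-o(1))(N-k)}.
\]
The $o(1)$ term is uniform in $k$. Conversely, every set $S$ of $k$ nodes in every $N$-node graph in $\mathcal U$ has $Q(S)\ge\frac12N^{-2(N-k)-3}$.
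\end{theorem}

\begin{proof}
For the converse, \eqref{eq:soft} and the triangle inequality for the spectral norm give
\[
\rho(B_SW)\le\sqrt\theta\,\lambda+(1-\sqrt\theta)\rho_{V\setminus S}.
\]
By \eqref{eq:basic}, $Q(S)\ge\frac12(1-\rho_{V\setminus S}/\lambda)$. Now apply Lemma~\ref{lem:gap} with $m=N-k$ and use $\Phi(m)\le N^m$.

\emph{Construction.} Put
\[
t=\Big\lceil\frac N{\ln N}\Big\rceil,\quad u=\Big\lceil\frac N{\ln^2N}\Big\rceil,\quad s=\lceil\sqrt N\rceil,\quad n=\Big\lceil\frac kt\Big\rceil+2,\quad d=2t+3u.
\]
Take sets $A_1,\dots,A_n$ of $t$ \emph{decoys} each, and sets $A'_1,\dots,A'_n$ of $4u$ \emph{helpers} each. Join every node of $A_i$ to every node of $A_{i+1}$ and of $A_i'$, with indices modulo $n$. Let $F$ be the set of decoys and helpers. There are at least $k$ decoys, and $|F|=k+o(N)$. The Perron vector of $W_F$ is constant on each of the two types, so
\begin{equation}\label{eq:F}
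\rho_F=t+\sqrt{t^2+4tu}\le2t+2u.
\end{equation}
Add a clique $K$ on $d+1$ nodes and a path $p_0,\dots,p_L$. Join $p_0$ to $s$ nodes of $K$, and join $p_L$ to one decoy, denoted $p_{L+1}$. Choose $L$ so that there are $N$ nodes in total. Then $L=N-k-o(N)$. Put $Z=V\setminus F$.

\emph{Both strategies avoid $Z$.} It suffices to show that every decoy strictly outranks every node of $Z$. For degree this holds because $2t+4u>d+1$.

For PageRank, let $\iota=1$ if the walk may stay in place and $\iota=0$ otherwise. Put $h_i=\deg(i)+\iota$ and $y_i=N\,PR(i)/h_i$. Let $(Y_j)$ be the walk without teleportation. Since the graph is undirected, the PageRank equation becomes
\begin{equation}\label{eq:pr}
y_i=\frac{\alpha}{h_i}+(1-\alpha)\E_i[y_{Y_1}]
=\alpha\sum_{j\ge0}(1-\alpha)^j\,\E_i\Big[\frac1{h_{Y_j}}\Big].
\end{equation}
All degrees are at least $2$, so $y_i\le1/(2+\iota)$ everywhere. In particular $N\,PR(p_j)\le1$ for $1\le j\le L$.

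Let $\bar y=\max_Ky_i$. The first equality in \eqref{eq:pr} gives $\bar y\le\alpha/d+(1-\alpha)(\bar y+y_{p_0}/d)$, and hence
\begin{equation}\label{eq:ybar}
\bar y\le(1+y_{p_0}/\alpha)/d.
\end{equation}
Thus $s\bar y=o(1)$, and for large $N$,
\[
N\,PR(p_0)\le\alpha+(1-\alpha)\Big(\frac{1+\iota}{2+\iota}+s\bar y\Big)\le1 .
\]
It follows that $y_{p_0}\le1/s$. Substituting in \eqref{eq:ybar} and using $h_i\le d+2$ on $K$, we obtain $N\,PR(i)\le1+O(N^{-1/2})$ for all $i\in Z$.

Every $h_i$ is at most $\Delta=2t+4u+2$, and helpers have $h_i\le\Delta/2$. A decoy has $h_i\ge\Delta-2$, and the walk moves from it to a helper with probability at least $4u/\Delta$. The series in \eqref{eq:pr} therefore gives, for every decoy $i$,
\[
N\,PR(i)\ge\Big(1-\frac2\Delta\Big)\Big(1+\alpha(1-\alpha)\frac{4u}{\Delta}\Big)=1+\Omega(1/\ln N).
\]
For large $N$ this exceeds the bound on $Z$.

\emph{The set $Z$ carries almost all of $\lambda$.} Let $x$ be the Perron vector of $W$. By \eqref{eq:F}, $\lambda\ge d\ge\rho_F+1$. The equation $(\lambda I-W_F)x_F=x_{p_L}e_{p_{L+1}}$ then gives $x_{p_{L+1}}\le\|x_F\|_2\le x_{p_L}$. By downward induction on $j=L,\dots,1$,
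\[
x_{p_{j-1}}=\lambda x_{p_j}-x_{p_{j+1}}\ge(d-1)x_{p_j}.
\]
Only one edge leaves $Z$, so $x_Z^\top W_Zx_Z=\lambda\|x_Z\|_2^2-x_{p_L}x_{p_{L+1}}$. Consequently
\[
\lambda-\rho_Z\le x_{p_L}^2/x_{p_0}^2\le(d-1)^{-2L}.
\]
By \eqref{eq:basic}, both efficiencies are at most $c_fN(d-1)^{-2L}$. Finally, $d-1=N^{1-o(1)}$, and $L=(1-o(1))(N-k)$ because $N-k\ge(1-r)N$.
\end{proof}

Theorem~\ref{thm:deg} shows that degree and PageRank have the same worst-case exponent as a ranking chosen by an adversary. To learn how much better another ranking can do, we need a way to find good sets.

\begin{lemma}\label{lem:key}
Let $G\in\mathcal W$, $S_0\subseteq V$ and $0<\eta\le1$, and let $m\ge1$ be an integer with $|S_0|+\lfloor N/(m+1)\rfloor\le k$. Suppose that
\[
\rho_T\le(1-\eta)\lambda\quad\text{for all }T\subseteq V\setminus S_0\text{ with }1\le|T|\le m.
\]
Then some set $S$ of $k$ nodes has $Q(S)\ge\eta/(12m^4)$.
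\end{lemma}

For $m=1$ and $S_0=\emptyset$ this is close to the known paving of nonnegative matrices with zero diagonal \cite{BHKW}, and the coloring below is the usual greedy rule for finding a large cut. For general $m$ we apply that rule to the sets visited by a stopped random walk.

\begin{proof}
Let $x$ be the right Perron vector of $W$, and put $P_{ij}=W_{ij}x_j/(\lambda x_i)$. This matrix is stochastic and irreducible. Let $\pi$ be its stationary distribution, and let $P^*_{ij}=\pi_jP_{ji}/\pi_i$ be its time reversal. In this proof, norms and inner products are those of $L^2(\pi)$, and
\[
\mathcal E(g)=\|g\|^2-\langle g,Pg\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}(g_i-g_j)^2 .
\]
Call a nonempty set \emph{small} if it avoids $S_0$ and has at most $m$ nodes. For a trajectory $(X_t)$, let $\sigma$ be the first $t\ge0$ at which $\{X_0,\dots,X_t\}$ is not small.

\emph{Step 1: the stopped walk.} Let $T$ be small. The matrix $P_T^*$ is similar to $W_T^\top/\lambda$, so its spectral radius is at most $1-\eta$. A diagonal entry of a nonnegative matrix is at most its spectral radius. Hence $\Gamma=\sum_{t\ge0}(P^*_T)^t$ has $\Gamma_{jj}\le1/\eta$. The strong Markov property gives $\Gamma_{ij}\le\Gamma_{jj}$. The expected time for the reversed chain to leave $T$ from any $i\in T$ is thus $\sum_j\Gamma_{ij}\le m/\eta$. The time $\sigma$ is a sum of at most $m$ successive exit times from small sets, namely the sets visited so far. So the reversed chain started at any $i$ satisfies
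\[
\E_i^*\sigma\le m^2/\eta .
\]

From now on let $(X_t)$ have transition matrix $P$, with $X_0\sim\pi$. The event $\{\sigma>t\}$ says that $\{X_0,\dots,X_t\}$ is small, which is unaffected by reversing this segment. Therefore
\begin{equation}\label{eq:rev}
\sum_{t\ge0}\Pr(X_t=i,\ \sigma>t)=\pi_i\,\E^*_i\sigma\le\pi_im^2/\eta .
\end{equation}
In particular $\sigma$ is almost surely finite. The set $R=\{X_0,\dots,X_\sigma\}$ has at most $m+1$ nodes, and it has exactly $m+1$ if it avoids $S_0$.

For $g\in\mathbb R^V$, put $\omega=\max_Rg-\min_Rg$. The steps on which the walk first enters a node form a tree on $R$ with at most $m$ edges. Cauchy--Schwarz along a path in this tree gives $\omega^2\le m\sum_{t<\sigma}(g_{X_{t+1}}-g_{X_t})^2$. By the Markov property and \eqref{eq:rev},
\begin{equation}\label{eq:osc}
\E\,\omega^2\le\frac{2m^3}{\eta}\,\mathcal E(g).
\end{equation}

\emph{Step 2: the coloring.} Order the nodes and color them one at a time with $m+1$ colors. Give node $v$ a color $c$ that minimizes
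\[
\Pr(R\text{ contains }v\text{ and an earlier node of color }c).
\]
Let $I_v$ be this event for the color that $v$ receives. Let $S$ be the union of $S_0$ and a smallest color class, so that $|S|\le k$. Let $H$ be the event that $R$ meets $S$. Comparing the color of $v$ with the color of the selected class gives
\begin{equation}\label{eq:color}
\Pr(I_v)\le\Pr(\{v\in R\}\cap H)\qquad\text{for every }v.
\end{equation}

Suppose that $g$ vanishes on $S$. On $H$, at most $m$ nodes of $R$ have $g_v\ne0$, and all nodes of $R$ have $|g_v|\le\omega$. Thus \eqref{eq:color} gives
\[
\sum_vg_v^2\Pr(I_v)\le\E\Big[\1_H\sum_{v\in R}g_v^2\Big]\le m\,\E[\1_H\omega^2].
\]
Off $H$, the set $R$ has $m+1$ nodes and misses a color. Some $I_v$ then occurs, and for that $v$ we have $g_{X_0}^2\le2\omega^2+2g_v^2$. Hence
\[
\|g\|^2=\E\,g_{X_0}^2\le\E[\1_H\omega^2]+2\E[\1_{H^c}\omega^2]+2\sum_vg_v^2\Pr(I_v)\le3m\,\E\,\omega^2 .
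\]
Together with \eqref{eq:osc}, this proves
\begin{equation}\label{eq:dir}
\langle g,Pg\rangle\le\Big(1-\frac{\eta}{6m^4}\Big)\|g\|^2\qquad\text{whenever }g\text{ vanishes on }S.
\end{equation}

\emph{Step 3: the efficiency.} Now let $g$ be the Perron vector of $B_S^{1/2}PB_S^{1/2}$, with $\|g\|=1$. Its eigenvalue is $\rho(B_SW)/\lambda$. By \eqref{eq:soft}, the bound $\mathcal E(g)\ge0$, and \eqref{eq:dir} applied to $Jg$,
\[
\frac{\rho(B_SW)}{\lambda}\le\sqrt\theta\,\langle g,Pg\rangle+(1-\sqrt\theta)\langle Jg,PJg\rangle\le1-(1-\sqrt\theta)\frac{\eta}{6m^4}.
\]
Enlarging $S$ to exactly $k$ nodes preserves this bound. The lemma follows from \eqref{eq:basic}, since $(1-\sqrt\theta)/(1-\theta)\ge1/2$.
\end{proof}

When $S_0=\emptyset$, the size condition in Lemma~\ref{lem:key} holds for $m=\lfloor N/(k+1)\rfloor$, because then $N/(m+1)<k+1$. This gives the exact budget at which weighted networks stop defeating every ranking.

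\begin{theorem}\label{thm:w}
If $N\ge2(k+1)$, then $q_{\mathcal W}(N,k)=0$, even if only symmetric weights are allowed. If $N<2(k+1)$, then $q_{\mathcal W}(N,k)\ge1/12$.
\end{theorem}
\begin{proof}
In the first case, let $A$ be the adjacency matrix of $k+1$ disjoint edges on $N$ nodes. We use the weak all-to-all coupling of \cite{ZP} and put $W=A+\gamma(\1\1^\top-I)$, so that $\lambda\le1+N\gamma$. Any $k$ nodes miss one of the disjoint edges, whose endpoints form a set $T$ with $\rho_T\ge1$. By \eqref{eq:basic}, $\max_SQ(S)\le c_fN^2\gamma$. Let $\gamma\to0$.

In the second case, apply Lemma~\ref{lem:key} with $m=1$, $S_0=\emptyset$ and $\eta=1$. Its hypothesis holds because there are no loops.
\end{proof}

Without weights, a weak coupling needs a long path, and the path uses up nodes. For undirected graphs the next theorem determines the resulting guarantee up to a factor polynomial in $m=\lfloor N/(k+1)\rfloor$, while the guarantee itself is $m^{-(2+o(1))m}$.

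\begin{theorem}\label{thm:u}
There is a constant $c$, depending only on $c_f$, such that for all $1\le k<N$ and $m=\lfloor N/(k+1)\rfloor$,
\[
\frac{1}{12\,m^7\,\Phi(m)^2}\le q_{\mathcal U}(N,k)\le\frac{c\,m^2}{\Phi(m)^2}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:gap} and~\ref{lem:key}.

Since $Q\le1$, it suffices to prove the upper bound for large $m$. Let $d$ attain $\Phi(m)$. Then $\sqrt m+2\le d\le m/2$, because outside this range $d^{m-d}\le m^{(1/2+o(1))m}$. Form a kite on $m$ nodes from a clique on $d+1$ nodes, one of which is $p_0$, and a path $p_0,\dots,p_L$ with $L=m-d-1$. Call $p_L$ its tip. Take $k+1$ such kites and $N-(k+1)m$ further nodes. Obtain $G$ by running one path through the tips and the further nodes.

Let $A$ be the adjacency matrix of one kite. Let $x$ be the unit Perron vector of $A+2e_{p_L}e_{p_L}^\top$, with eigenvalue $\Lambda\ge d$. The graph $G$ is a subgraph of the graph made of $N$ kites whose tips form a cycle. Repeating $x$ on each kite gives a positive eigenvector of that graph with eigenvalue $\Lambda$. Therefore
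\[
\lambda\le\Lambda\le\rho(A)+2x_{p_L}^2 .
\]
The equation at the tip gives $x_{p_{L-1}}\ge(d-2)x_{p_L}$. For $1\le j<L$ we have $x_{p_{j-1}}=\Lambda x_{p_j}-x_{p_{j+1}}$, so downward induction gives
\[
\frac{x_{p_{j-1}}}{x_{p_j}}\ge d-\frac1{d-2}\ge d-2.
\]
Since $d(d-2)\ge m$, these ratios are at least $d(1-1/m)$. Using $d-2\ge d/2$ and $(1-1/m)^{m-1}\ge1/3$, we get $1\ge x_{p_0}\ge d^Lx_{p_L}/6$. That is, $x_{p_L}\le6d/\Phi(m)$.

Any $k$ nodes miss a kite $T$, and $\lambda\ge d$ gives $1-\rho_T/\lambda\le72d/\Phi(m)^2$. Finally $N/k\le4m$, so \eqref{eq:basic} completes the proof.
\end{proof}

\begin{remark}
For fixed $r$ and $k=\lfloor rN\rfloor$ we have $m<1/r$. Theorem~\ref{thm:u} then supplies a set whose efficiency is bounded below independently of $N$, including on the graphs of Theorem~\ref{thm:deg}. Degree and PageRank thus lose a factor $N^{(2+o(1))(1-r)N}$ even against the best choice of $k$ fully protected nodes.
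\end{remark}

In a digraph, many dense groups can share a single long path. This restores the failure of every ranking at a fixed fraction $r$, and it creates a second threshold at $r=1/3$.

\begin{theorem}\label{thm:d}
Fix $r\in(0,1)$, let $k=\lfloor rN\rfloor$, and put $\kappa(r)=\max_{d\in\{2,3,\dots\}}(1-rd)\ln(d-1)$. As $N\to\infty$,
\[
q_{\mathcal D}(N,k)=
\begin{cases}
\exp\big(-\kappa(r)N+O(\sqrt N)\big), & 0<r<1/3,\\
\Theta\big((\ln N)/N\big), & 1/3\le r<1/2,\\
\Theta(1), & 1/2\le r<1.
\end{cases}
\]
The implied constants depend only on $r$ and $c_f$.
\end{theorem}

\begin{proof}
The last case follows from Theorem~\ref{thm:w}. Write $\kappa=\kappa(r)$, and note that $\kappa>0$ when $r<1/3$. Throughout, $N$ is large.

\emph{Upper bounds.} Let $d\ge2$ satisfy $rd<1$. Take $k+1$ complete digraphs on $d$ nodes, each with one distinguished \emph{port}. Add a directed path $p_1\to\dots\to p_L$ with
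\[
L=N-(k+1)d=(1-rd)N-O(1).
\]
Add an edge from every port to $p_1$ and from $p_L$ to every port. This network is strongly connected, and $\lambda\ge d-1$.

By symmetry, we may scale its right Perron vector to equal $1$ at every port. It then equals $1/(\lambda-d+2)\le1$ at the other clique nodes, and $(k+1)\lambda^{-L}$ at $p_1$. The equation at a port gives
\begin{equation}\label{eq:ports}
\lambda-(d-1)\le(k+1)\lambda^{-L}.
\end{equation}
Any $k$ nodes miss a clique, so $\max_SQ(S)=O(\lambda-(d-1))$ by \eqref{eq:basic}.

If $r<1/3$, take $d$ attaining $\kappa$. Then \eqref{eq:ports} gives $\max_SQ(S)=O(Ne^{-\kappa N})$. If $1/3\le r<1/2$, take $d=2$. Either $\lambda-1\le1/N$, or \eqref{eq:ports} gives $\lambda^L\le N^2$. In both cases $\lambda-1=O((\ln N)/N)$.

\emph{Lower bound for $1/3\le r<1/2$.} Let $G\in\mathcal D$, and first suppose that $\lambda\ge1+(\ln N)/(2N)$. Sets of at most two nodes have $\rho_T\le1$, and $\lfloor N/3\rfloor\le k$. Lemma~\ref{lem:key} with $m=2$, $S_0=\emptyset$ and $\eta=1-1/\lambda$ gives $Q(S)=\Omega((\ln N)/N)$.

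Otherwise $\lambda^N\le\sqrt N$. By \eqref{eq:path}, the entries of the left Perron vector $z$ then differ by a factor of at most $\sqrt N$. Summing its eigenvalue equations gives
\[
\sum_i(\operatorname{outdeg}(i)-1)z_i=(\lambda-1)\sum_iz_i .
\]
Hence the set $S_0$ of nodes with out-degree at least two has size at most $(\lambda-1)N^{3/2}=o(N)$. No edge leaves a cycle that avoids $S_0$, so such a cycle would contain all $N$ nodes. Thus $\rho_T=0$ whenever $T$ avoids $S_0$ and $|T|\le3$. Since $|S_0|+N/4\le k$, Lemma~\ref{lem:key} with $m=3$ and $\eta=1$ gives $Q(S)\ge1/972$.

\emph{Lower bound for $r<1/3$.} Let $G\in\mathcal D$. If $\lambda\ge2/r$, Lemma~\ref{lem:key} applies with $m=\lfloor N/(k+1)\rfloor<1/r$, $S_0=\emptyset$ and $\eta=1/2$. It gives $Q(S)\ge r^4/24$. So assume $\lambda<2/r$, and put
\[
M=\lceil\sqrt N\rceil,\qquad\gamma=\exp(-\kappa N-c_0\sqrt N).
\]
The constant $c_0\ge0$ is chosen at the end. The implied constants below depend only on $r$, and not on $c_0$.

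Call $T$ \emph{critical} if it induces a strongly connected subgraph, $|T|\le M$, and $\rho_T>(1-\gamma)\lambda$. We claim that there are at most $k-\sqrt N$ critical sets. Given the claim, form $S_0$ by choosing one node from each of them. The spectral radius of a set is the maximum over its strong components. Lemma~\ref{lem:key} therefore applies with $m=M$ and $\eta=\gamma$, and gives the required bound $Q(S)\ge\gamma/(12M^4)$.

To prove the claim, let $T$ be critical and let $U\supsetneq T$ induce a strongly connected subgraph. Let $x$ be the right Perron vector of $W_U$. Let $z$ be the left Perron vector of $W_T$, with entries summing to one. Then
\[
(\rho_U-\rho_T)\sum_{i\in T}z_ix_i=\sum_{i\in T,\ j\in U\setminus T}z_iW_{ij}x_j .
\]
By \eqref{eq:path}, every $z_i$ is at least $\lambda^{-M}/M$. So each edge $(a,b)$ from $T$ to $U\setminus T$ satisfies
\begin{equation}\label{eq:leak}
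\gamma\lambda>\rho_U-\rho_T\ge\frac{x_b}{M\lambda^M\max_Tx}.
\end{equation}

Distinct critical sets are disjoint. Indeed, if two intersect, their union $U$ is strongly connected, has at most $2M$ nodes, and properly contains one of them. Then \eqref{eq:path} and \eqref{eq:leak} give $\gamma>M^{-1}\lambda^{-3M-1}\ge e^{-O(\sqrt N)}$, which contradicts $\gamma\le e^{-\kappa N}$.

Suppose now that there are $h>k-\sqrt N$ critical sets, and let $d$ be their smallest size. Then $h\ge2$ and
\[
2\le d\le N/h\le2/r,\qquad\lambda<\frac{d-1}{1-\gamma}.
\]
Take $U=V$, and choose a critical set $T$ that minimizes $\max_Tx$. Consider a shortest path from $T$ to the union of the other critical sets. Let $(a,b)$ be its first edge, and let $T'$ be the critical set in which it ends. Its interior avoids all critical sets, so it has at most $N-hd$ interior nodes. Every node of $T'$ can thus be reached from $b$ in at most $N-hd+M$ steps. By \eqref{eq:path} and the choice of $T$,
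\[
x_b\ge\lambda^{-(N-hd+M)}\max_{T'}x\ge\lambda^{-(N-hd+M)}\max_Tx.
\]
Substituting in \eqref{eq:leak} and taking logarithms yields
\begin{align*}
\kappa N+c_0\sqrt N&<(N-hd)\ln\lambda+O(\sqrt N)\\
&\le(N-hd)\ln(d-1)-N\ln(1-\gamma)+O(\sqrt N)\\
&\le N(1-rd)\ln(d-1)+O(\sqrt N)\ \le\ \kappa N+O(\sqrt N).
\end{align*}
The third inequality uses $h>rN-\sqrt N-1$, $d\le2/r$ and $\gamma\le e^{-\kappa N}$. Choosing $c_0$ larger than the last implied constant gives a contradiction, which proves the claim.
\end{proof}

\section{Computational Results}
The failure of every ranking is already visible in a small network, where the bounds can be evaluated by hand. We use the cost \eqref{eq:cost} and the parameters of \cite{ZP}: $\bar\beta=0.5$, $\underline\beta=0.01$, $\delta=0.3$ and $k=3$.

Consider four teams of three mutually connected computers. One computer in each team is linked to the start and from the end of a shared one-way pipeline of $18$ machines. This is the network in the proof of Theorem~\ref{thm:d} with $d=3$, $L=18$ and $N=30$. By \eqref{eq:ports}, $2\le\lambda\le2+2^{-16}$.

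Any three computers miss a team, so every greedy strategy has $\epsilon\le0.3-0.5\cdot2=-0.7$, and the disease-free state is unstable. Spreading the same budget evenly gives $\beta_i=0.5/5.9$ and $\epsilon>0.13$, so the infection dies out exponentially. Comparison with this allocation shows that every set $S$ of three computers has
\[
Q(S)\le\frac{2^{-17}}{1-1/5.9}<10^{-5}.
\]

\section{Conclusion}
Greedy protection can fail because of the ranking, or because it protects each node either fully or not at all. For loopless, strongly connected networks and a fixed protected fraction, our results separate these two causes. On unweighted, undirected graphs some ranking always keeps a constant share of the optimal benefit, yet degree and PageRank attain the worst possible exponent. On digraphs, even without weights, every ranking can have vanishing efficiency precisely when the protected fraction is below one half.

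We have not shown that the sets of Lemma~\ref{lem:key} can be found as cheaply as a standard centrality vector. The polynomial factor in Theorem~\ref{thm:u} and the best constant in Theorem~\ref{thm:w} also remain to be determined.

\end{document}
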